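# QUANTILE SENSITIVITY ESTIMATION UNDER DEPENDENCE: COUNTEREXAMPLES AND SHORT PROOFS OF CORRECTED THEOREMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main theorem of Jiang and Fu (2016) states that the infinitesimal perturbation analysis (IPA) estimator of a quantile sensitivity is asymptotically unbiased for dependent sequences. We show that it is false as stated, both for 1-dependent sequences and for stationary ones. Adding the usual Lipschitz condition on sample paths, we obtain the missing bias term from the chain rule, so the conclusion holds exactly when this term tends to zero. The term is zero for independent and identically distributed data. It tends to zero if threshold events have summable covariances and the sample has a likelihood ratio score $S_n$ with $S_n^2/n$ uniformly integrable. We check the added conditions for the M/M/1 queue and the discrete Ornstein-Uhlenbeck process.

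*Keywords:* quantile; sensitivity analysis; perturbation analysis; likelihood ratio; dependent sequences

2020 Mathematics Subject Classification: Primary 62G30; Secondary 65C05

## 1. Introduction

Quantiles describe delays in service systems and losses in portfolios, and optimizing them requires their derivatives with respect to model parameters. The IPA estimator of such a derivative is the derivative of the corresponding order statistic.

For independent and identically distributed (i.i.d.) data, Hong [8] proved that this estimator is asymptotically unbiased, and Jiang and Fu [9] gave a more direct treatment. Other estimators are studied by Fu, Hong and Hu [4], Liu and Hong [12], and Peng et al. [13]. For sample quantiles themselves, the linear approximation of Bahadur [1] and Ghosh [6] has been extended to mixing sequences (Sen [14], Sharipov and Wendler [15]).

The closest work is Jiang and Fu [10]. Their Theorem 2, with Theorem 1 as its stationary case, asserts asymptotic unbiasedness under arbitrary dependence, given smooth convergent marginals, a consistent sample quantile and a second moment bound. We know of no earlier correction or other proof of it. A related difficulty arises in panel quantile regression. There Chiang and Wu [3] note that an exact rank identity for i.i.d. data is unavailable under serial dependence, and replace it by coupling.

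**The theorem of [10] cannot be proved at full strength, because it is false.** We give a counterexample (Theorem 1) and prove the following in its place.

- For Lipschitz paths, Theorem 2 gives a necessary and sufficient condition for the conclusion under the original hypotheses. Its proof uses the chain rule and the Cauchy-Schwarz inequality. It needs none of the lemmas of [10], treats stationary and non-stationary sequences together, and recovers the i.i.d. theorem.
- For absolutely continuous paths, with the moment bound integrated over the parameter, the conclusion holds after averaging over the parameter (Theorem 3). Without averaging, it can fail at almost every parameter value (Proposition 1).
- For Lipschitz paths, the original conclusion holds under an added covariance condition and an added score condition (Theorem 4).

Section 2 contains the counterexamples and the results for arbitrary dependence. Section 3 treats weakly dependent processes, Section 4 considers the two models simulated in [10], and Section 5 summarizes.

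## 2. IPA quantile sensitivity estimation

### 2.1. The unbiasedness claim

Let $\{X_t(\theta), t\ge1\}$ be defined on one probability space for all $\theta$ in an open interval $\Theta$. Suppose that the cumulative distribution function (c.d.f.) $F_t(\cdot;\theta)$ of $X_t(\theta)$ converges weakly to a c.d.f. $F(\cdot;\theta)$. Fix $\alpha\in(0,1)$, let $q_\alpha$ be the $\alpha$-quantile of $F$, and use the order statistics of $X_1,\dots,X_n$ to define

$$\hat q_n=X_{(\lceil\alpha n\rceil)},\qquad I_n=\frac{d\hat q_n}{d\theta}.$$

We write $\partial_i$ for differentiation in the $i$th argument and $\|\cdot\|_2$ for the $L^2$ norm. The following assumptions refer to a given $\theta$.

**A0.** For $\vartheta$ in a fixed neighbourhood of $\theta$, $|X_t(\vartheta)-X_t(\theta)|\le K_t|\vartheta-\theta|$, where $\mathbb E[K_t]<\infty$ for each $t$.

**A1.** $F$ is $C^1$ near $(q_\alpha,\theta)$, and $f=\partial_1F(q_\alpha;\theta)>0$.

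**A1′.** A1 holds. On a neighbourhood of $(q_\alpha,\theta)$, all $F_t$ are $C^1$, and $F_t,\partial_1F_t,\partial_2F_t$ converge uniformly to $F,\partial_1F,\partial_2F$.

**A2.** $\hat q_n\to q_\alpha$ in probability.

**A3.** Each $I_n$ exists almost surely, and $\sup_n\mathbb E[I_n^2]<\infty$.

Under A1, implicit differentiation gives the quantile sensitivity

$$q'_\alpha=-\partial_2F(q_\alpha;\theta)/f. \tag{1}$$

The claim of [10] is that A1′, A2 and A3 imply

$$\mathbb E[I_n]\to q'_\alpha. \tag{2}$$

The wording there also requires each $F_t$ to have a positive density near $q_\alpha$, and imposes the uniform convergence on the marginal c.d.f. of the selected observation. In our counterexamples all $F_t$ equal one uniform c.d.f. that does not involve $\theta$, so either wording is satisfied.

**Remark 1.** A0 is the standard condition for IPA (cf. Hong [8]). It is not listed in [10], but some such condition is needed even for i.i.d. data. If $X_t$ is the fractional part of $U_t+\theta$, with $U_t$ i.i.d. uniform on $[0,1]$, then $I_n=1$ and $q'_\alpha=0$. The counterexamples below satisfy A0.

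**Remark 2.** The argument of [10] uses, in its Equation (6) and analogously in its Equation (10), the identity

$$\mathbb E[I_n\mid\hat q_n=x]=-\partial_2F(x;\theta)/\partial_1F(x;\theta). \tag{3}$$

This treats the selected observation as if its index were fixed. Under dependence, its rank can carry information about its derivative. For example, let $X_1,X_2$ be standard bivariate normal with correlation $\theta$, and let $\alpha=1/2$. The right side of (3) is zero, whereas $\mathbb E[\hat q_2]=-\sqrt{(1-\theta)/\pi}$ has a nonzero derivative.

### 2.2. A counterexample

We let observations come in very close pairs whose members move in opposite directions. The sign of the derivative is then decided by the parity of the rank.

**Theorem 1.** *Let $\alpha=1/2$ and $\Theta=(-1,1)$. There are two sequences, smooth in $\theta$ and satisfying A0, A1′, A2 and A3 at every $\theta$, in which every $X_t(\theta)$ is uniform on $[-1,1]$, so that $q'_\alpha=0$, and for which:*

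*(i) the first consists of i.i.d. consecutive pairs, and $\mathbb E[I_{4m}]\to1/16$ at $\theta=0$;*

*(ii) the second is strictly stationary, and $\mathbb E[I_{4m}]\to1/32$ at $\theta=0$.*

*Proof.* Take $U_j$ uniform on $[-1,1]$ and $R_j$ uniform on $[0,1]$, all independent. The maps

$$G_j^\pm(x)=x\mp\tfrac18(1-x^2)(R_j\theta+x^4)$$

fix the endpoints of $[-1,1]$ and have slopes in $[1/2,3/2]$ there. Define $Y_j^\pm$ by $G_j^\pm(Y_j^\pm)=U_j$. Let $(X_{2j-1},X_{2j})$ be $(Y_j^-,Y_j^+)$ in an order chosen by an independent fair coin.

Since $G_j^+(x)+G_j^-(x)=2x$, we have $\Pr\{X_t\le x\}=(1+x)/2$ on $[-1,1]$. This gives A1′, and A2 follows from the law of large numbers for pairs. Moreover,

$$\frac{dY_j^\pm}{d\theta}=\pm\frac{R_j\,(1-(Y_j^\pm)^2)}{8\,(G_j^\pm)'(Y_j^\pm)}\in[-\tfrac14,\tfrac14]. \tag{4}$$

Ties have probability zero, because a tie within a pair requires $(1-U_j^2)(R_j\theta+U_j^4)=0$. Hence A0 and A3 hold.

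Now set $\theta=0$. Then $Y_j^\pm$ are increasing functions of $U_j$ alone, and $|Y_j^\pm|\le2|U_j|$. The defining equation therefore gives

$$U_j-2U_j^4\le Y_j^-\le U_j\le Y_j^+\le U_j+2U_j^4.$$

Consider $N$ pairs and a rank $i=N/2+O(1)$. The uniform order statistics $U_{(i)}$ and $U_{(i+1)}$ are $O_p(N^{-1/2})$, so their fourth powers are $O_p(N^{-2})$. The scaled spacing $N(U_{(i+1)}-U_{(i)})$ has an exponential limit law. Thus, with probability tending to one,

$$U_{(i)}+2U_{(i)}^4<U_{(i+1)}-2U_{(i+1)}^4.$$

On this event, rank $2i$ among the $2N$ observations is held by the $Y^+$ of $U_{(i)}$, and rank $2i+1$ by the $Y^-$ of $U_{(i+1)}$. Both values tend to zero in probability, and their indices are independent of the $R_j$. By (4) and bounded convergence,

$$\mathbb E\left[\frac{dX_{(2i)}}{d\theta}\right]\to\frac1{16},\qquad \mathbb E\left[\frac{dX_{(2i+1)}}{d\theta}\right]\to-\frac1{16}. \tag{5}$$

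Taking $N=2m$ and $i=m$ proves (i).

For (ii), use $\{X_{t+B}\}$, where $B$ is an independent fair bit. This sequence is stationary and inherits the four assumptions. Given $B=0$, the limit is $1/16$.

Given $B=1$, the sample consists of $2m-1$ pairs and two independent uniform observations. Let $L$ be the number of these two that are negative. With probability tending to one, $\hat q_{4m}$ is the paired observation of rank $2m-L$. Since $L$ is independent of the pairs and is even with probability $1/2$, (5) gives the conditional limit $0$. Averaging over $B$ yields $1/32$. □

**Remark 3.** Part (ii) contradicts Theorem 1 of [10], and both parts contradict Theorem 2 there. The sequence in (i), together with its derivative, is 1-dependent and hence $\phi$-mixing. It is also regenerative, with two pairs taken as a cycle. Batches of length $4m$ give bounded i.i.d. copies of $I_{4m}$, so the mean of $k$ batches tends to $1/16$ in probability as $k,m\to\infty$. This contradicts the consistency result, Theorem 4 of [10], and rules out a central limit theorem centred at $q'_\alpha$.

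### 2.3. The corrected theorem

Assume A1. Choose $\epsilon,\delta>0$ and a compact interval $J$ around $\theta$ such that $F$ is $C^1$ on a neighbourhood of $[q_\alpha-\epsilon,q_\alpha+\epsilon]\times J$ and

$$F(q_\alpha-\epsilon;\vartheta)<\alpha-\delta,\qquad F(q_\alpha+\epsilon;\vartheta)>\alpha+\delta,\qquad\vartheta\in J. \tag{6}$$

Fix any $C^1$ function $g$ with $g'(\alpha)=1$ and $g'=0$ outside $(\alpha-\delta,\alpha+\delta)$. Define

$$\Delta_n=\frac{d}{d\theta}\,\mathbb E\big[g\big(F(\hat q_n(\theta);\theta)\big)\big].$$

This measures how the parameter moves the probability level at which the sample quantile falls.

**Theorem 2.** *Under A0, A1, A2 and A3, $\Delta_n$ exists and*

$$\mathbb E[I_n]=q'_\alpha+\Delta_n/f+o(1).$$

*In particular, (2) holds if and only if $\Delta_n\to0$.*

*Proof.* By (6), $H(x,\vartheta)=g(F(x;\vartheta))$ is $C^1$ with bounded gradient on $\mathbb R\times J$. By A0, the difference quotients of $\hat q_n$ at $\theta$ are bounded by $\max_{t\le n}K_t$. The chain rule and dominated convergence give

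$$\Delta_n=\mathbb E\big[\partial_1H(\hat q_n,\theta)\,I_n+\partial_2H(\hat q_n,\theta)\big]. \tag{7}$$

By A2 and boundedness, $\partial_iH(\hat q_n,\theta)\to\partial_iF(q_\alpha;\theta)$ in $L^2$. By A3 and the Cauchy-Schwarz inequality, $\Delta_n=f\,\mathbb E[I_n]+\partial_2F(q_\alpha;\theta)+o(1)$. Now use (1). □

**Corollary 1.** *Assume A0, A1, A2 and A3. Suppose that for each $\vartheta$ the sequence $\{X_t(\vartheta)\}$ has the law of $\{F^{-1}(U_t;\vartheta)\}$, where $F^{-1}$ is the quantile function and the $U_t\in(0,1)$ have an arbitrary joint law not depending on $\vartheta$. Then (2) holds. This includes i.i.d. sequences.*

*Proof.* By (6), $g(F(F^{-1}(u;\vartheta);\vartheta))=g(u)$ for all $u\in(0,1)$ and $\vartheta\in J$. The expectation defining $\Delta_n$ is therefore the constant $\mathbb E[g(U_{(\lceil\alpha n\rceil)})]$, and $\Delta_n=0$. □

**Remark 4.** Substituting (3) into (7) gives $\Delta_n=0$. Thus $\Delta_n/f$ is the term that is lost by assuming (3).

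### 2.4. Averaging over the parameter

No condition on $\Delta_n$ is needed for an integrated form of (2).

**Theorem 3.** *Suppose that each $X_t(\cdot)$ is almost surely absolutely continuous on $[a,b]$, that A2 holds at $a$ and $b$, and that $\sup_n\int_a^b\mathbb E[I_n^2]\,d\theta<\infty$. Then*

$$\int_a^b\mathbb E[I_n]\,d\theta\to q_\alpha(b)-q_\alpha(a).$$

*Proof.* An order statistic is a Lipschitz function of the sample, so $\hat q_n$ is absolutely continuous and $\int_a^bI_n\,d\theta=\hat q_n(b)-\hat q_n(a)$. The right side tends to $q_\alpha(b)-q_\alpha(a)$ in probability, and the left side is bounded in $L^2$. Hence the means converge, and Fubini's theorem finishes the proof. □

This cannot be strengthened to convergence almost everywhere.

**Proposition 1.** *For $\alpha=1/2$, there is a strictly stationary sequence, 1-Lipschitz in $\theta$, that satisfies A0, A1′ and A2 everywhere and A3 outside a countable set, such that $q'_\alpha\equiv0$ and $\limsup_n\mathbb E[I_n]\ge1/2$ for almost every $\theta$.*

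*Proof.* Let $d(y)$ be the distance from $y$ to $\mathbb Z$, and let $\gamma=\sum_{i\ge1}2^{-i!}$. With $U$ uniform on $[0,1]$ and $\kappa$ an independent fair sign, put

$$X_t=d(y_t),\qquad y_t=U+t\gamma+\kappa(-1)^t\theta.$$

This sequence is stationary, with uniform marginals on $[0,1/2]$. Since $\gamma$ is irrational, $y_t$ is equidistributed modulo one along even and along odd $t$, which gives A2. The identity

$$|d(y)-d(y')|=\min\{d(y-y'),d(y+y')\} \tag{8}$$

shows that ties have probability zero for all but countably many $\theta$. Outside that set, $|I_n|=1$ almost surely.

Let $n=2^{j!}$ with $j\ge3$. Suppose that the fractional part $s$ of $n\theta+1/2$ lies in $[1/8,1/4)$. Replace $\gamma$ by $\sum_{i\le j}2^{-i!}$, an odd multiple of $1/n$, and mark the resulting quantities with tildes. Modulo one, $\tilde y_1,\dots,\tilde y_n$ form a uniformly rotated configuration whose gaps alternate between $2s/n$ and $2(1-s)/n$.

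This configuration is invariant under rotation by $1/2$, so almost surely half of it lies in $(-1/4,1/4)$. The sample quantile $\tilde q_n$ is therefore $1/4$ minus the distance from $1/4$ to the configuration. A gap of length $\ell$ contributes $\ell^2/4$ to the mean of that distance. Since $ds/d\theta=n$,

$$\mathbb E[\tilde q_n]=\frac14-\frac{s^2+(1-s)^2}{2n},\qquad \mathbb E[\tilde I_n]=1-2s\ge\frac12.$$

For $t\le n$ we have $|y_t-\tilde y_t|\le2n^{-j}$, while the gaps are at least $1/(4n)$. By (8), the replacement changes neither the ranks nor the derivatives unless $d(\tilde y_r+\tilde y_t)\le4n^{-j}$ for some $r,t\le n$, possibly equal. That event has probability at most $8n^{2-j}$. Hence $\mathbb E[I_n]\ge1/2-16n^{2-j}$.

The condition on $s$ prescribes the binary digits of $\theta$ in places $j!+1$, $j!+2$ and $j!+3$. These triples are disjoint. By the second Borel-Cantelli lemma, almost every $\theta$ meets the condition for infinitely many $j$. □

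## 3. Weakly dependent processes with a score

When the parameter changes the dependence, Corollary 1 does not apply. We then use two conditions that can be checked from the model.

**A4.** There is a summable sequence $\{c_j,j\ge0\}$ such that, for all $s,t$ and all $x,y$ in a neighbourhood of $q_\alpha$,

$$|\mathrm{Cov}(\mathbf 1\{X_s\le x\},\mathbf 1\{X_t\le y\})|\le c_{|t-s|}.$$

**A5.** There are random variables $S_n$, with $\{S_n^2/n\}$ uniformly integrable, such that for every bounded Borel function $\psi$,

$$\frac{d}{d\theta}\mathbb E[\psi(X_1,\dots,X_n)]=\mathbb E[\psi(X_1,\dots,X_n)S_n].$$

A4 follows from the mixing condition $\sum_j\phi(j)^{1/2}<\infty$ used in [10]. The identity in A5 is that of the likelihood ratio method (Glynn [7]), whose relation to IPA is discussed by L'Ecuyer [11]. We apply it both to the sample quantile and to its linear approximation. The approximation step adapts the argument of Ghosh [6].

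**Theorem 4.** *Under A0, A1′, A3, A4 and A5, $\mathbb E[I_n]\to q'_\alpha$.*

*Proof.* Let $\hat F_n$ be the empirical c.d.f., and let $\bar F_n=n^{-1}\sum_{t\le n}F_t$ be its mean. By A1′, $\bar F_n$ and its partial derivatives converge to those of $F$ uniformly near $(q_\alpha,\theta)$. For large $n$ there are therefore numbers $x_n\to q_\alpha$ with $\bar F_n(x_n;\theta)=\alpha$. We hold them fixed when differentiating. Put

$$Z_n=\sqrt n(\hat q_n-x_n),\qquad V_n=\frac{\sqrt n}{f}\big(\alpha-\hat F_n(x_n)\big),$$

$$B_n(z)=\frac{\sqrt n}{f}\big(\hat F_n(x_n+z/\sqrt n)-\hat F_n(x_n)\big).$$

Then $Z_n\le z$ if and only if $V_n\le B_n(z)$. By A4, $C=\sup_n\|V_n\|_2$ is finite.

For fixed $z$, the mean value theorem gives $\mathbb E[B_n(z)]\to z$. Let $p_t$ be the probability that $X_t$ lies between $x_n$ and $x_n+z/\sqrt n$, so that $\sum_{t\le n}p_t=O(\sqrt n)$. Splitting the following sum at $|t-s|=n^{1/4}$ gives

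$$\mathrm{Var}(B_n(z))\le\frac1{nf^2}\sum_{s,t\le n}\min\{p_t,4c_{|t-s|}\}=O\Big(n^{-1/4}+\sum_{j>n^{1/4}}c_j\Big).$$

Hence $B_n(z)\to z$ in probability.

Fix $M>0$. Choose a $C^1$ function $h$ with $h(z)=z$ on $[-M,M]$, $0\le h'\le1$, and $h'$ compactly supported. For every $\eta>0$,

$$\begin{aligned}
\mathbb E|h(Z_n)-h(V_n)|&=\int h'(z)\,\mathbb E\big|\mathbf 1\{V_n\le B_n(z)\}-\mathbf 1\{V_n\le z\}\big|\,dz\\
&\le\int h'(z)\big(\Pr\{|V_n-z|\le\eta\}+\Pr\{|B_n(z)-z|>\eta\}\big)\,dz\\
&\le2\eta+o(1).
\end{aligned}$$

Since $h$ is bounded, $\|h(Z_n)-h(V_n)\|_2\to0$. Chebyshev's inequality for $h(Z_n)$ then gives $\limsup_n\Pr\{|Z_n|>M\}\le C^2/M^2$.

Both $h(Z_n)$ and $V_n$ are bounded functions of the sample. By A5, with A0 justifying differentiation under the first expectation,

$$\mathbb E[h'(Z_n)I_n]=\frac{\mathbb E[h(Z_n)S_n]}{\sqrt n},\qquad-\frac{\partial_2\bar F_n(x_n;\theta)}{f}=\frac{\mathbb E[V_nS_n]}{\sqrt n}.$$

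Subtract these identities and use $|h(v)-v|\le|v|\mathbf 1\{|v|>M\}$. The Cauchy-Schwarz inequality yields

$$\begin{aligned}
\Big|\mathbb E[I_n]+\frac{\partial_2\bar F_n(x_n;\theta)}{f}\Big|\le{}&\|I_n\|_2\Pr\{|Z_n|>M\}^{1/2}+\|h(Z_n)-h(V_n)\|_2\frac{\|S_n\|_2}{\sqrt n}\\
&+C\Big\|\frac{S_n}{\sqrt n}\mathbf 1\{|V_n|>M\}\Big\|_2.
\end{aligned}$$

As $n\to\infty$, the first term has upper limit $O(1/M)$ and the second tends to zero. The third tends to zero as $M\to\infty$, uniformly in $n$, by uniform integrability and $\Pr\{|V_n|>M\}\le C^2/M^2$. Since $-\partial_2\bar F_n(x_n;\theta)/f\to q'_\alpha$, the result follows. □

**Remark 5.** A5 cannot be omitted, since the sequence in Theorem 1(i) satisfies all the other hypotheses.

## 4. Examples

We verify A0, A4 and A5 for the two models simulated in [10]. By Theorem 4, the implication claimed there is true for these models. As in [10], A1′ and A3 remain hypotheses.

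### 4.1. M/M/1 queue

Let $X_0=0$ and $X_t=(X_{t-1}+\xi_t)^+$, where $\xi_t=\mu_SE_t-\mu_AE'_t$. Here $E_t,E'_t$ are independent standard exponentials, and $0<\mu_S<\mu_A$. Take $\theta=\mu_S$; for $\theta=\mu_A$, replace $E_t$ by $E'_t$ in $K_t$ and $S_n$ below.

A0 holds with $K_t=\sum_{i\le t}E_i$. The waiting times are fixed functions of the service and interarrival times. Differentiating the density of these inputs gives the score $S_n=\sum_{t\le n}(E_t-1)/\theta$. Since $\mathbb E[S_n^4]=O(n^2)$, A5 holds.

For A4, write $X_t=\max_{0\le r\le t}(\xi_{r+1}+\dots+\xi_t)$. For $s\le t$, restricting the maximum to $r\ge s$ gives a variable $X_t^*$ independent of $X_s$. The covariance in A4 is thus at most $\Pr\{X_t^*\ne X_t\}$ in absolute value. Choose $\lambda>0$ with $\rho=\mathbb E[e^{\lambda\xi_1}]<1$. Then

$$\Pr\{X_t^*\ne X_t\}\le\sum_{i>t-s}\Pr\{\xi_1+\dots+\xi_i>0\}\le\sum_{i>t-s}\rho^i,$$

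which is summable in $t-s$.

### 4.2. Ornstein-Uhlenbeck process

The discretized process is $X_t=aX_{t-1}+b+\sigma\zeta_t$, with $X_0$ constant and $\zeta_t$ i.i.d. standard normal. Let $a,b,\sigma$ be $C^1$ functions of $\theta$, with $|a|<1$ and $\sigma>0$.

A0 holds because $X_t$ is affine in $\zeta_1,\dots,\zeta_t$ with $C^1$ coefficients. Differentiating the Gaussian likelihood gives

$$S_n=\sum_{t\le n}D_t,\qquad D_t=\frac{(a'X_{t-1}+b')\zeta_t+\sigma'(\zeta_t^2-1)}{\sigma}.$$

The $D_t$ are martingale differences with bounded fourth moments. Burkholder's inequality [2] bounds $\mathbb E[S_n^4]$ by a universal constant times $\mathbb E[(\sum_{t\le n}D_t^2)^2]=O(n^2)$, which proves A5.

Gebelein's inequality [5] states that $|\mathrm{Corr}(u(X),v(Y))|\le|\mathrm{Corr}(X,Y)|$ for jointly normal $X,Y$ whenever $u(X)$ and $v(Y)$ have finite positive variances. Since $\mathrm{Var}(X_t)$ is nondecreasing, $|\mathrm{Corr}(X_s,X_t)|\le|a|^{|t-s|}$. Hence A4 holds with $c_j=|a|^j$.

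## 5. Conclusion

Smooth marginals, a consistent sample quantile and bounded second moments do not make the IPA estimator asymptotically unbiased, even under 1-dependence. For Lipschitz paths, the missing condition is exactly $\Delta_n\to0$. It holds when the parameter acts only through the common marginal law, and also under A4 and A5. Our positive results concern deterministic sample sizes. They give no bias rate or central limit theorem, and do not cover batches formed from regenerative cycles of random length.
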